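\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\LL}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\sF}{\mathsf F}
\newcommand{\sT}{\mathsf T}

\begin{document}

\title{\bf Separating Variance from Range in Non-Stationary\\ Random Fields on Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine when the local variance and the local correlation range of the non-stationary Gaussian random fields of Alegr\'ia (2026) can be recovered from one realization. We allow an arbitrary sequence of linear networks and parameter functions of bounded energy. Consistent estimation at a site is possible if and only if, in each resistance ball around the site, the integrated distance to any bounded number of points tends to infinity. Estimation is impossible on a fixed network, and can remain so when the total length diverges. It is possible on a street grid that refines a fixed square, in contrast with the classical theory for planar domains. We give an explicit estimator that is consistent whenever any estimator is. Its analysis rests on a weighted inequality for the slope of the resistance metric, with constants that do not depend on the network.
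\end{abstract}

\section{Introduction}

Traffic speeds, accident counts and stream temperatures are recorded along networks, and many models are now available for such data. We refer to \cite{AMR}, \cite{Baddeley}, \cite{MR}, \cite{BSW24}, \cite{BS26} and \cite{LMF}.

By a linear network $\LL$ we mean a connected union of finitely many line segments that meet only at their endpoints. Our arguments apply to every compact connected metric graph. Let $d$ be the resistance metric on $\LL$. Adapting a construction of \cite{PS}, \cite{Alegria} proved that there is a centered Gaussian random field (GRF) $X$ on $\LL$ with covariance function
\begin{equation}\label{model}
K(x,y)=\int_0^\infty\frac{\sqrt{b(x)b(y)}}{\sqrt{[a(x)+a(y)]/2+w\,d(x,y)}}\dd F(w),\qquad x,y\in\LL,
\end{equation}
for any positive functions $a,b$ and any finite measure $F$ on $(0,\infty)$. The function $a$ sets the local correlation range, and the variance is proportional to $b/\sqrt a$. That paper proposes to estimate $(a,b)$ at a selected site by the weighted local likelihood of \cite{AS}. Its experiments treat the variance as known, which leaves open whether the data can distinguish the two features at all.

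On bounded Euclidean domains, the answer depends on the dimension. The variance and range of a Mat\'ern field cannot be estimated separately in dimension at most three \citep{Ying,Zhang}, and \cite{BF} treat Cauchy models. Separation is possible in dimension five or more \citep{Anderes10}; for dimension four see \cite{BK} and \cite{Pillai}. On a fixed metric graph, Whittle--Mat\'ern fields behave as in low dimensions \citep{BSW23}. For growing domains, the closest work we know is that of \cite{HA}, on stationary Ornstein--Uhlenbeck processes observed at the tips of ultrametric trees.

A street network is one-dimensional near a typical point, yet it may contain a great length of road within one correlation range. To capture this, we consider arbitrary sequences of networks, with no assumption on degrees, edge lengths, cycles or diameter. Our main result is a geometric condition that is necessary and sufficient for consistent estimation of the local variance and range in (\ref{model}). To our knowledge, no such criterion was available for general networks, even for constant parameters.

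The range is visible through a drift of the field, which is proportional to the slope of the resistance distance from the selected site. On trees this slope is $\pm1$. In the presence of cycles it can be close to zero along entire roads, and one has to show that this does not destroy the information. That its mean square over the whole network is bounded below was conjectured by \cite{BR} and recently proved by \cite{Wang}. We need, and prove, a weighted local version of that theorem.

Section \ref{sec:metric} collects facts about the resistance metric. Section \ref{sec:main} states the criterion and applies it to examples. Section \ref{sec:tools} contains the drift representation and the weighted inequality, and Section \ref{sec:est} constructs the estimator. Section \ref{sec:disc} discusses the scope of the results. The proofs are in the appendices.

\section{Resistance metric}\label{sec:metric}

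Orient the edges, and let $\mathrm dx$ denote arc length. Let $H^1$ be the space of continuous functions that are absolutely continuous on the edges and have finite energy $\En(f)=\int_\LL|f'|^2\dd x$.

\cite{AMR} define $d(x,y)=\var[A(x)-A(y)]$, where the auxiliary GRF $A$ is the linear interpolant of a Gaussian vector on the vertices plus independent Brownian bridges on the edges. This is the effective resistance when each edge has resistance equal to its length. It is unchanged by subdividing edges and is at most the geodesic distance. Standard facts on electrical networks are taken from \citet[Chapters 2 and 4]{LP}.

Fix a site $o$, declare it a vertex, and replace $A$ by $A-A(o)$. Put
\begin{gather*}
r(x)=d(o,x),\qquad u=r',\qquad B(\rho)=\{x:r(x)\le\rho\},\\
G(x,y)=\tfrac12[r(x)+r(y)-d(x,y)],\qquad J(x,y)=\partial_xG(x,y).
\end{gather*}
Thus $\partial_xd(x,y)=u(x)-2J(x,y)$. The triangle inequality gives $0\le G(x,y)\le r(x)$, $|u|\le1$ and $|J|\le1$.

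The function $G$ is the covariance of $A$. It is also the reproducing kernel of $H^1_o=\{f\in H^1:f(o)=0\}$, with squared norm $\En$ \citep{AMR}. Hence
\begin{equation}\label{holder}
|f(x)-f(y)|^2\le\En(f)\,d(x,y),\qquad \int_\LL[J(x,y)-J(x,y')]^2\dd x=d(y,y').
\end{equation}
The function $g=\min\{G(\cdot,y),\rho\}$ agrees with $G(\cdot,y)$ on $B(\rho)$, and $\En(g)=\langle g,G(\cdot,y)\rangle=g(y)$. Therefore
\begin{equation}\label{current}
\int_{B(\rho)}J(x,y)^2\dd x\le\rho,\qquad y\in\LL.
\end{equation}

On a product of two edges, $G$ is affine in each variable, apart from a term $\min(x,y)$ when the edges coincide. So $u$ is affine on each edge. Moreover, for $x$ interior to an edge, $J(x,\cdot)$ is continuous except for a unit jump at $x$, and
\[
\partial_yJ(x,y)=\delta_x(y)-P(x,y),
\]
with $P$ symmetric and bounded. For $v\in L^2(\LL)$, the function $y\mapsto\int J(x,y)v(x)\dd x$ lies in $H^1_o$ and has derivative $(I-P)v$. It equals $f$ when $v=f'$ and $f\in H^1_o$. Consequently, $I-P$ is the orthogonal projection of $L^2(\LL)$ onto $\{f':f\in H^1\}$.

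\section{Estimability of the local variance and range}\label{sec:main}

\subsection{Main result}

Throughout, $F$ is a known nonzero measure whose moments $F_j=\int w^j\dd F(w)$, $j\ge0$, are finite. This covers Examples 3.1 and 3.2 of \cite{Alegria}, including the model used in all the experiments there. Fix $\Lambda>1$, and let the unknown parameter range over
\[
\Theta(\LL)=\big\{\theta=(a,b)\in H^1\times H^1:\ \Lambda^{-1}\le a,b\le\Lambda,\ \En(a)+\En(b)\le\Lambda\big\}.
\]
Let $\mathrm P_\theta$ be the law of the continuous version of $X$.

Consider networks $\LL_n$ with selected sites $o_n$, and suppose that one realization is observed on each. A quantity $t_n(\theta)$ is \emph{estimable} if there are estimators $\hat t_n$ such that
\[
\sup_{\theta\in\Theta(\LL_n)}\E_\theta\min\{1,|\hat t_n-t_n(\theta)|\}\longrightarrow0.
\]
The relevant geometric quantity is
\begin{equation}\label{M}
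M(\rho)=\inf_S\Big\{|S|+\int_{B(\rho)}d(x,S)\dd x\Big\},
\end{equation}
where $S$ ranges over the nonempty finite subsets of $\LL$ and $d(x,S)=\min_{s\in S}d(x,s)$. We write $M_n(\rho)$ for its value on $(\LL_n,o_n)$.

\begin{thm}\label{main}
For any sequence $(\LL_n,o_n)$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $M_n(\rho)\to\infty$ for every $\rho>0$.
\item[(ii)] The pair $(a(o_n),b(o_n))$ is estimable.
\item[(iii)] At least one of $a(o_n)$, $b(o_n)$ and $\var[X(o_n)]$ is estimable.
\end{enumerate}
\end{thm}

The proof is completed in Appendix \ref{app:main}. The estimator in (ii) uses only data in a shrinking ball around $o_n$. It is therefore consistent as soon as $\theta$ agrees with a member of $\Theta(\LL_n)$ on a ball of fixed radius around $o_n$.

On every network, one realization determines the combination
\begin{equation}\label{sigma}
\sigma(x)^2=F_1\,b(x)\,a(x)^{-3/2},
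\end{equation}
which is proportional to the variance divided by $a$ (Proposition \ref{drift}). The negative part of the theorem comes from changing the range while keeping $\sigma$ fixed.

\begin{proposition}\label{lower}
Let $0<\rho\le1$ and $M_0<\infty$. There are $C,\delta_0>0$, depending only on $\rho,M_0,F$ and $\Lambda$, with the following property. If $M(\rho)\le M_0$ and $0<\delta\le\delta_0$, then some $\theta_\delta=(a,a^{3/2})\in\Theta(\LL)$ satisfies
\[
a(o)=1+\delta,\qquad \|\mathrm P_{\theta_\delta}-\mathrm P_{(1,1)}\|_{\rm TV}\le C\delta.
\]
\end{proposition}

The proof is in Appendix \ref{app:lower}. Nothing is assumed about the network outside $B(\rho)$, although the field is observed there too. The impossibility thus extends to every sampling design, and to any fixed number of replicates.

When all sites are of interest, the criterion involves only lengths.

\begin{cor}\label{allsites}
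Suppose that the resistance diameters of the $\LL_n$ are bounded away from zero. Then $(a(o_n),b(o_n))$ is estimable for every choice of sites $o_n$ if and only if
\[
\inf_{x\in\LL_n}\operatorname{length}\{y:d(x,y)\le\rho\}\longrightarrow\infty\qquad\text{for every }\rho>0.
\]
\end{cor}

\subsection{Examples}

\begin{example}
If the total lengths are bounded, and in particular on a fixed network, neither the variance nor the range is estimable.
\end{example}

Indeed, $S=\{o\}$ gives $M(\rho)\le1+\rho\operatorname{length}(B(\rho))$. By (\ref{sigma}), assuming the variance to be known removes this obstruction.

\begin{example}
Let $\LL_n$ be a star with center $o_n$ and $n$ edges of length $\varepsilon_n\le1$. The range is estimable if and only if $n\varepsilon_n^2\to\infty$.
\end{example}

Here $M_n(\rho)\le1+n\varepsilon_n^2/2$. On the other hand, a set of $k$ points leaves at least $n-k$ edges that each contribute $\min(\varepsilon_n,\rho)^2/2$ or more to (\ref{M}). For $\varepsilon_n=n^{-1/2}$, the length of every ball diverges and yet the range is not estimable. So the condition on diameters in Corollary \ref{allsites} cannot be dropped.

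\begin{example}
Let $\LL_n$ be a square grid of $n\times n$ blocks of side $h_n$, and let $o_n$ be any junction. The range is estimable if and only if $h_n\to0$ and $(nh_n)^2\log n\to\infty$. In particular, it is estimable on grids that refine a fixed square.
\end{example}

To see this, recall that junctions $j$ blocks apart are at resistance distance of order $h_n\log(1+j)$ \citep[Chapter 2]{LP}. Hence $M_n(\rho)\le1+C(nh_n)^2\log(1+n)$. If $\rho<h_n/4$, then $B(\rho)$ lies within geodesic distance $4\rho$ of $o_n$ and has length at most $16\rho$. Both conditions are therefore necessary. Conversely, $B(\rho)$ contains a subgrid with $m=\min\{n,\lfloor e^{c\rho/h_n}\rfloor\}$ blocks per side, for some $c>0$ and large $n$. If $|S|$ is bounded, most of this subgrid is more than $\sqrt m$ blocks from $S$. The integral in (\ref{M}) is then at least of order $(mh_n)^2\log m$, which diverges.

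\section{Drift of the field and slope of the metric}\label{sec:tools}

\subsection{Stochastic representation}

For a step function $v$, let $\int v\dd X$ denote the corresponding linear combination of increments of $X$. The next result says that $\mathrm dX=-uY\dd x+\mathrm dN$, where $N$ is dominated by a white noise whose level does not depend on the network.

\begin{proposition}\label{drift}
Let $\theta\in\Theta(\LL)$. There is a GRF $Y$, jointly Gaussian with $X$, such that
\[
N(v)=\int v\dd X+\int v\,uY\dd x\qquad\text{satisfies}\qquad\var[N(v)]\le C\int v^2\dd x
\]
for all step functions $v$ supported in $B(1)$, with $C=C(F,\Lambda)$. On each segment $I\subset B(1)$, the dyadic quadratic variation of $X$ equals $\int_I\sigma^2\dd x$ almost surely.
\end{proposition}

The proof is in Appendix \ref{app:drift}. The representation suggests that information about the drift is distributed according to $u^2\dd x$, whereas (\ref{M}) involves $\mathrm dx$. We now compare the two.

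\subsection{A weighted inequality}

\begin{thm}\label{hardy}
On every compact connected metric graph, for every site $o$ and every nonnegative $f\in H^1$,
\begin{equation}\label{eq:hardy}
\int f\dd x\le20\int f\,|r'|\dd x+4\int r\,|f'|\dd x.
\end{equation}
\end{thm}

The quantity $\frac14\int(r')^2\dd x$ is the tau constant of \cite{BR}. For $f=1$, (\ref{eq:hardy}) bounds it below by $1/1600$ of the total length. The existence of such a universal bound is the theorem of \cite{Wang}, after partial results by \cite{Cinkir}, and we claim no novelty for that case. The freedom to choose $f$ is what gives the following consequence.

\begin{cor}\label{transfer}
There is an absolute constant $C$ such that, for all $\rho>0$ and all finite $S\ni o$,
\[
\int_{B(\rho)}d(x,S)\dd x\le C|S|\Big\{\int_{B(2\rho)}d(x,S)\,u(x)^2\dd x+|S|\rho^2\Big\}.
\]
\end{cor}

Both statements are proved in Appendix \ref{app:hardy}.

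\section{A consistent estimator}\label{sec:est}

\subsection{Description of the method}

As in \cite{Anderes10}, we estimate the second coefficient in the expansion of the covariance at short distances. Here it is determined by
\[
\beta=\tfrac34F_2\,b(o)\,a(o)^{-5/2}.
\]
Since $\sigma$ is known from the quadratic variation, this suffices:
\begin{equation}\label{invert}
a(o)=\frac{3F_2\,\sigma(o)^2}{4F_1\beta},\qquad b(o)=\frac{\sigma(o)^2a(o)^{3/2}}{F_1}.
\end{equation}

Let $\mathrm d\nu=u^2\dd x$. For a set $V$ with $\nu(V)>0$, let $\nu_V$ be the normalized restriction of $\nu$ to $V$, and put
\[
\Delta(V)=\iint d(x,y)\dd\nu_V(x)\dd\nu_V(y),\qquad m(V)=\nu(V)\Delta(V),\qquad\bar X_V=\int X\dd\nu_V.
\]
When $V\subset B(1)$ is a finite union of segments, define
\begin{equation}\label{stat}
T_V=\frac1{2m(V)}\Big\{\int\!\!\int_Vu(x)\sigma(x)\sigma(y)\,\partial_xd(x,y)\dd x\dd\nu_V(y)-\int_Vu\dd\big[(X-\bar X_V)^2\big]\Big\}.
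\end{equation}
The last term is a Riemann--Stieltjes integral, since $u$ is affine on each edge. The estimator is the average $\hat\beta=k^{-1}\sum_{i=1}^kT_{V_i}$ over sets that carry nearly independent information.

\subsection{Error bound and choice of the sets}

Dependence between sets is measured through the positive operators $\Gamma_V$ on $H^1_o$ given by
\[
\langle f,\Gamma_Vf\rangle=\frac1{\Delta(V)}\iint[f(x)-f(y)]^2\dd\nu_V(x)\dd\nu_V(y).
\]
Each has trace one, because $\En(G(\cdot,x)-G(\cdot,y))=d(x,y)$.

\begin{proposition}\label{risk}
Let $\rho\le1$, and let $V_1,\dots,V_k\subset B(\rho)$ be finite unions of segments with $\nu(V_i)>0$ and $\tr(\Gamma_{V_i}\Gamma_{V_j})\le1/k$ for $i\ne j$. Then, with $C=C(F,\Lambda)$,
\[
\sup_{\theta\in\Theta(\LL)}\E_\theta(\hat\beta-\beta)^2\le C\Big\{\rho+\frac1{\sqrt k}+\frac1{\min_im(V_i)}\Big\}.
\]
\end{proposition}

\begin{proposition}\label{cells}
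Assume condition (i) of Theorem \ref{main}, and fix $k$ and $\rho\le1$. For all large $n$ there are sets $V_1,\dots,V_k$ as in Proposition \ref{risk}, depending only on $(\LL_n,o_n)$, such that $\min_im(V_i)\to\infty$.
\end{proposition}

The proofs are in Appendix \ref{app:est}. On a given network, the Riemann sums and quadratic variations behind (\ref{stat}) converge in probability uniformly over $\Theta(\LL)$, and the functions $\sigma$ are equicontinuous. A sufficiently fine finite set of observation sites can therefore replace the full path.

\section{Discussion}\label{sec:disc}

Theorem \ref{main} reduces the separation of variance and range in (\ref{model}) to a property of the network near the site of interest. Adding observations to a fixed network cannot achieve it, and neither can adding distant roads. What is needed is a large length of nearby road that does not cluster too tightly around a few points.

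Several questions remain open. We have not determined optimal rates, the number of observations required per edge, or whether the weighted local likelihood estimator is consistent under (i). The moment condition excludes the heavy-tailed measure in Example 3.3 of \cite{Alegria}. Finally, the energy bound prevents the gradients of $a$ and $b$ from competing with the drift in Proposition \ref{drift}. The criterion may be different for parameter functions that are only assumed to be Lipschitz.

\section*{Appendices}
\appendix

\section{Proof of Proposition \ref{drift}}\label{app:drift}

For $\lambda>0$, let $H_\lambda$ be the reproducing kernel Hilbert space of $k_\lambda=e^{-\lambda d}$.

\begin{lem}\label{expo}
If $\|\varphi\|_{H_\lambda}\le1$, then $\varphi\in H^1$, $|\varphi|\le1$, $|\varphi(x)-\varphi(y)|^2\le2\lambda d(x,y)$, and
\[
\int_{B(\rho)}(\varphi'+\lambda u\varphi)^2\dd x\le2\lambda+4\lambda^2\rho,\qquad\rho>0.
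\]
\end{lem}

\begin{proof}
The pointwise bounds follow from the reproducing property. For a step function $v$ supported in $B(\rho)$, consider the functional $\varphi\mapsto\int v\dd\varphi+\lambda\int vu\varphi\dd x$. Its squared norm is obtained by applying it to both arguments of $k_\lambda$. We have $(\partial_x+\lambda u(x))k_\lambda=2\lambda J(x,y)k_\lambda$, so this squared norm equals
\[
2\lambda\int v^2-2\lambda\iint v(x)v(y)k_\lambda P+4\lambda^2\iint v(x)v(y)k_\lambda J(x,y)J(y,x).
\]
The kernel $k_\lambda P$ is a product of positive semidefinite kernels, so the middle term can be discarded. The last integrand is at most $\frac12[v(y)^2J(x,y)^2+v(x)^2J(y,x)^2]$ on $B(\rho)^2$. By (\ref{current}), the total is at most $(2\lambda+4\lambda^2\rho)\int v^2$. Taking $\rho$ larger than the diameter shows that $\varphi\in H^1$, and duality gives the stated bound.
\end{proof}

Write $\omega=(z,w)\in(0,\infty)^2$, $\lambda=zw$, $\mathrm d\mu=(\pi z)^{-1/2}\dd z\dd F(w)$ and $f_z=\sqrt b\,e^{-za/2}$. The gamma integral turns (\ref{model}) into
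\begin{equation}\label{mixture}
K(x,y)=\int f_z(x)f_z(y)k_\lambda(x,y)\dd\mu.
\end{equation}
For $\theta\in\Theta(\LL)$,
\begin{equation}\label{fz}
|f_z|\le Ce^{-z/(2\Lambda)},\qquad|f_z(x)-f_z(y)|\le C(1+z)e^{-z/(2\Lambda)}|\theta(x)-\theta(y)|,
\end{equation}
and every polynomial in $z$ and $\lambda$ is integrable against $e^{-z/\Lambda}\dd\mu$.

Following the spectral construction of \cite{AEFP}, put
\[
\Phi(x)=f_z(x)\exp\{\mathrm i\sqrt{2\lambda}\,A(x)\}.
\]
We regard $\Phi(x)$ as a square-integrable function of $(\omega,A)$, and use the real part of the inner product. Then $\langle\Phi(x),\Phi(y)\rangle=K(x,y)$. With $W$ an isonormal Gaussian process on this space, take $X(x)=W(\Phi(x))$ and $Y(x)=W(\lambda\Phi(x))$.

For a unit vector $\xi$, we have $\langle\xi,\lambda^j\Phi(x)\rangle=\int\lambda^jf_z(x)\varphi_\omega(x)\dd\mu$ for $j=0,1$, where $\int\|\varphi_\omega\|_{H_\lambda}^2\dd\mu\le1$. Thus
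\[
\operatorname{cov}[W(\xi),N(v)]=\iint v\,\big[f_z'\varphi_\omega+f_z(\varphi_\omega'+\lambda u\varphi_\omega)\big]\dd x\dd\mu.
\]
By Lemma \ref{expo}, (\ref{fz}) and Cauchy--Schwarz, this is at most $C\|v\|_{L^2}$. Taking the supremum over $\xi$ proves the variance bound.

Next write $K(x,y)=\kappa(\theta(x),\theta(y),d(x,y))$. The function $\kappa$ is smooth on $[\Lambda^{-1},\Lambda]^4\times[0,2]$ and symmetric in its first two arguments, and $-2\partial_d\kappa(\theta(x),\theta(x),0)=\sigma(x)^2$. For points on an edge at arc length distance $h\to0$, it follows that
\[
\E[X(x)-X(y)]^2=[\sigma(x)^2+o(1)]h+O(|\theta(x)-\theta(y)|^2).
\]
Over a partition of $I$ into intervals of length $h$, the last terms sum to $O(h)$. The sum of squared increments therefore has mean tending to $\int_I\sigma^2$. By the variance bound, the covariance matrix of the increments has operator norm $O(h)$, so the sum has variance $O(h)$. The Borel--Cantelli lemma completes the proof. \qed

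\section{Proofs of Theorem \ref{hardy} and Corollary \ref{transfer}}\label{app:hardy}

Subdivide the graph so that it is simple and $o$ is a vertex. Edge $e$ has length $\ell_e$ and conductance $c_e=1/\ell_e$. Give a spanning forest $\sF$ the weight $\wt(\sF)=Z^{-1}\prod_{e\in\sF}c_e$, where $Z$ makes $\wt$ a probability on spanning trees. A \emph{two-forest} is a spanning forest with two components. Let $\sF^*$ be its component not containing $o$, and let $\partial\sF$ be the set of edges joining the two components. The set $\partial\sF$ is a minimal edge cut.

\begin{lem}\label{cuts}
For every set of edges $U$, the two-forests with $\partial\sF\subset U$ have total weight at most $5\int_U|u|\dd x$.
\end{lem}

\begin{proof}
The edges that are not bridges split into series classes: two such edges belong to the same class if together they form a cut. Deleting a class $\gamma$ leaves components that its edges link in a cycle. Replace the component containing $o$ by an equivalent three-armed star, and each other component by an equivalent resistor. This gives a cycle of some length $R_\gamma$, joined to $o$ by a pendant segment. In the arc coordinate $t$ of this cycle, $r=\text{const}+t(R_\gamma-t)/R_\gamma$ on $\gamma$. Let $x_\gamma$ be the length of $\gamma\cap U$. Kirchhoff's formula for the random spanning tree $\sT$, and the identity $|u|=|1-2t/R_\gamma|$, give
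\begin{equation}\label{series}
\Pr(e\notin\sT)=\frac{\ell_e}{R_\gamma}\quad(e\in\gamma),\qquad\int_{\gamma\cap U}|u|\dd x\ge\frac{x_\gamma^2}{2R_\gamma}.
\end{equation}

If $e\in\partial\sF$, then $\sF+e$ is a spanning tree and $\wt(\sF)=\ell_e\wt(\sF+e)$. So the forests whose cut is a bridge $e$ have weight $\ell_e=\int_e|u|$. Those with cut $\{e,e'\}\subset\gamma$ have weight at most $\ell_e\ell_{e'}/R_\gamma$. Cuts of size two therefore contribute at most $\sum_\gamma x_\gamma^2/(2R_\gamma)$.

Suppose now that $\partial\sF\subset U$ has at least three edges. None is a bridge. Choose $e\in\partial\sF$ whose class $\gamma(e)$ has the smallest $x_\gamma$, and map $\sF$ to the pair $(\sT,e)$ with $\sT=\sF+e$. This map is injective, and $\partial\sF$ is the fundamental cut of $e$ in $\sT$. Let $I(\sT)\subset U$ be the set of edges paired with $\sT$. The weight to be bounded is $\E\sum_{e\in I(\sT)}\ell_e$.

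Fix $\sT$ and $t>0$. Let $k$ be the number of classes that meet $I(\sT)$ and have $x_\gamma>t$. Let $j$ be the number of edges $e\in U\setminus\sT$ with $x_{\gamma(e)}>t$. We claim that $k\le2j$.

Assume $k\ge1$. Pick one representative in $I(\sT)$ from each of the $k$ classes and delete them from $\sT$, leaving $k+1$ pieces. An edge outside $\sT$ that joins two pieces lies in the fundamental cut of a representative, so it is counted by $j$. The boundary of each piece contains a representative $e$, which is not a bridge. If that boundary were $\{e,e'\}$, then $e'\in\gamma(e)$, so $e'$ would not be a representative and hence not in $\sT$. Then $\{e,e'\}$ would be the fundamental cut of $e$, which has at least three edges, a contradiction. Each piece thus has at least three boundary edges. Hence $3(k+1)\le2(k+j)$, proving the claim.

Integrating over $t$ and using (\ref{series}),
\[
\E\sum_{e\in I(\sT)}\ell_e\le\E\sum_{\gamma\cap I(\sT)\ne\emptyset}x_\gamma\le2\E\sum_{e\in U\setminus\sT}x_{\gamma(e)}=2\sum_\gamma\frac{x_\gamma^2}{R_\gamma}.
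\]
Adding the three contributions and applying (\ref{series}) again proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hardy}]
We insert a weight into the vertices-minus-edges count of two-forests due to \cite{LC}; see also \cite{KW} and \cite{RSW}. For an edge $e=vv'$, put $\bar f_e=[f(v)+f(v')]/2$ and $\nabla_ef=f(v)-f(v')$. Define
\[
\Xi=\sum_\sF\wt(\sF)\Big\{\sum_{v\in\sF^*}f(v)-\sum_{e\in\sF^*}\bar f_e\Big\},
\]
where the outer sum runs over two-forests. Write $g=G(v,v')$, $p=r(v)-g$ and $p'=r(v')-g$. Then $p,p'\ge0$ and $p+p'=d(v,v')\le\ell_e$. The matrix-tree theorem for rooted forests gives
\[
\wt(v\in\sF^*)=r(v),\qquad\wt(e\in\sF^*)=c_e[r(v)r(v')-g^2]=c_e[g(p+p')+pp'].
\]
For $v\ne o$, Kirchhoff's node law gives $\sum_{e=vv'}c_e[r(v)-G(v,v')]=1$. Multiplying this by $f(v)r(v)$ and summing over $v$, we obtain
\begin{align*}
\Xi&=\sum_ec_e\big\{f(v)(g+p)p+f(v')(g+p')p'-\bar f_e[g(p+p')+pp']\big\}\\
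&=\sum_ec_e\big\{\bar f_e(p^2+p'^2-pp')+\tfrac12\nabla_ef\,(p-p')(g+p+p')\big\}.
\end{align*}
Here $p^2+p'^2-pp'\ge d(v,v')^2/4$, $c_e|p-p'|\le1$ and $g+p+p'\le r(v)+\ell_e$. As the mesh of the subdivision tends to zero, $d(v,v')/\ell_e\to1$ uniformly. Thus
\begin{equation}\label{xilow}
\liminf\Xi\ge\tfrac14\int f-\tfrac12\int r|f'|.
\end{equation}

For an upper bound, root the tree $\sF^*$ at a vertex where $f$ is smallest, and pair every other vertex with the edge leading toward this root. The expression in braces in the definition of $\Xi$ is then at most $\min_{v\in\sF^*}f(v)+\frac12\sum_{e\in\sF^*}|\nabla_ef|$. Let $f_e=\max\{f(v),f(v')\}$. If the minimum exceeds $t$, then $\partial\sF\subset\{e:f_e>t\}$. Integrating Lemma \ref{cuts} over $t$, and using $\wt(e\in\sF^*)\le r(v)$, gives
\[
\Xi\le5\sum_ef_e\int_e|u|+\tfrac12\sum_er(v)|\nabla_ef|.
\]
Hence $\limsup\Xi\le5\int f|u|+\frac12\int r|f'|$. Together with (\ref{xilow}), this is (\ref{eq:hardy}).
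\end{proof}

\begin{proof}[Proof of Corollary \ref{transfer}]
Identify the points of $S$, and let $R(x)$ be the resistance from $x$ to the resulting vertex. Thus $R(x)=\sup\{f(x)^2:\En(f)\le1,\ f|_S=0\}$. We have
\begin{equation}\label{wired}
d(x,S)/|S|\le R(x)\le d(x,S)\le r(x).
\end{equation}
For the first inequality, take the minimum over $s\in S$ of the potentials equal to $0$ at $s$ and $1$ at $x$. Its energy is at most $\sum_s1/d(x,s)$.

Let $\chi=\min\{1,(2-r/\rho)_+\}$. The function $f=\chi^2R$ vanishes on $S$ and satisfies $|f'|\le\chi^2|R'|+4\chi|u|$. Theorem \ref{hardy}, applied on the quotient graph, gives $\int\chi^2R\le\int\chi R\,(24|R'|+16|u|)$. By Cauchy--Schwarz,
\[
\int_{B(\rho)}R\le\int\chi^2R\le\int_{B(2\rho)}R\,(24|R'|+16|u|)^2.
\]
Finally, $r-R=\sum_ie_i^2$, where the $|S|-1$ functions $e_i$ form an orthonormal basis of the orthogonal complement of $\{f:f|_S=0\}$ in $H^1_o$. Therefore $(u-R')^2\le4r\sum_i(e_i')^2$ and $\int_{B(2\rho)}R\,(u-R')^2\le16|S|\rho^2$. Combining these bounds with (\ref{wired}) finishes the proof.
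\end{proof}

\section{Proofs of Propositions \ref{risk} and \ref{cells}}\label{app:est}

\begin{proof}[Proof of Proposition \ref{risk}]
Constants depend only on $F$ and $\Lambda$. The operator $\bar\Gamma=k^{-1}\sum_i\Gamma_{V_i}$ satisfies $\tr\bar\Gamma^2\le2/k$. Put
\[
q(V)=\Delta(V)^{-1}\iint|\theta(x)-\theta(y)|^2\dd\nu_V\dd\nu_V.
\]
Applying $\bar\Gamma$ to $a-a(o)$ and $b-b(o)$ gives
\begin{equation}\label{qbar}
\frac1k\sum_iq(V_i)\le\Lambda\sqrt{2/k}.
\end{equation}

\emph{Bias.} Let $I_V=\frac12\int_Vu\dd[(X-\bar X_V)^2]$. Differentiating $\E(X(x)-\bar X_V)^2$ in $x$ yields
\[
\E I_V=\int\!\!\int_Vu(x)\Big\{\frac12\frac{\mathrm d}{\mathrm dx}K(x,x)-\partial_xK(x,y)\Big\}\dd x\dd\nu_V(y).
\]
With $\kappa$ as in Appendix \ref{app:drift} and $d=d(x,y)$, the term in braces is
\[
\big[\nabla_1\kappa(\theta(x),\theta(x),0)-\nabla_1\kappa(\theta(x),\theta(y),d)\big]\cdot\theta'(x)-\partial_d\kappa(\theta(x),\theta(y),d)\,\partial_xd.
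\]
The first summand is $O(|\theta'(x)|\sqrt d)$ by (\ref{holder}). Also,
\[
-\partial_d\kappa(\theta(x),\theta(y),0)=\frac{\sigma(x)\sigma(y)}2\Big(\frac{2\sqrt{a(x)a(y)}}{a(x)+a(y)}\Big)^{3/2},\qquad\partial_d^2\kappa(\theta(o),\theta(o),0)=\beta.
\]
Hence, for $x,y\in B(\rho)$,
\[
-\partial_d\kappa(\theta(x),\theta(y),d)=\tfrac12\sigma(x)\sigma(y)-\beta d-\epsilon(x,y),\qquad|\epsilon|\le C\big(|\theta(x)-\theta(y)|^2+\sqrt\rho\,d\big).
\]
The term $\frac12\sigma(x)\sigma(y)$ cancels in (\ref{stat}), leaving
\[
m(V)\E T_V=\int\!\!\int_V\Big\{u(x)\,[u(x)-2J(x,y)]\,(\beta d+\epsilon)+O\big(|u(x)||\theta'(x)|\sqrt d\big)\Big\}\dd x\dd\nu_V(y).
\]
Note that $\int\!\int_Vu(x)^2d(x,y)\dd x\dd\nu_V(y)=m(V)$ and $\beta d+\epsilon=O(\sqrt d)$. By Cauchy--Schwarz, (\ref{current}) and the energy bound, the terms containing $J$ or $\theta'$ contribute $O(m(V)^{1/2})$. Consequently,
\begin{equation}\label{bias}
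|\E T_V-\beta|\le C\big\{q(V)+\sqrt\rho+m(V)^{-1/2}\big\}.
\end{equation}

\emph{Variance.} We first linearize $\Phi$. Use (\ref{fz}), (\ref{holder}), the inequality $|e^{\mathrm is}-e^{\mathrm it}-\mathrm i(s-t)|\le|s-t|\max(|s|,|t|)$, and the bound $\var A\le\rho$ on $B(\rho)$. For $j=0,1$ and $x,y\in B(\rho)$, they give
\begin{equation}\label{linear}
\big\|\lambda^j\big\{\Phi(x)-\Phi(y)-\mathrm i\sqrt{2\lambda}\,f_z(o)[A(x)-A(y)]\big\}\big\|\le C\big(|\theta(x)-\theta(y)|+\sqrt{\rho d}\big).
\end{equation}
In particular, $\|\lambda^j[\Phi(x)-\Phi(y)]\|\le C\sqrt d$. We also use the following consequence of Wick's formula, and its version for integrals:
\begin{equation}\label{wick}
\var\Big[\sum_jW(g_j)W(h_j)\Big]\le2\Big\|\sum_jg_j\otimes h_j\Big\|^2=2\sum_{i,j}\langle g_i,g_j\rangle\langle h_i,h_j\rangle.
\end{equation}

Partition $V$ into short segments $I_j=[x_j,x_j']$, and let $\xi_j=[X(x_j)+X(x_j')]/2-\bar X_V$. Summation by parts shows that $\sum_ju(x_j)\xi_j[X(x_j')-X(x_j)]\to I_V$ in mean square. Thus
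\[
I_V=-\int_V(X-\bar X_V)Y\dd\nu+R_V,\qquad R_V=\lim\sum_j\xi_j\,N(u(x_j)1_{I_j}).
\]
By Proposition \ref{drift}, the covariance matrix of the variables $N(u(x_j)1_{I_j})$ is dominated by $C\operatorname{diag}(u(x_j)^2|I_j|)$. Therefore (\ref{wick}) gives
\begin{equation}\label{noise}
\var R_V\le C\int_V\var[X(x)-\bar X_V]\dd\nu(x)\le Cm(V).
\end{equation}

Apart from the terms $R_{V_i}/m(V_i)$, the random part of $\hat\beta$ is
\[
\frac1k\sum_i\frac1{2\Delta(V_i)}\iint[X(x)-X(y)][Y(x)-Y(y)]\dd\nu_{V_i}\dd\nu_{V_i}.
\]
Apply (\ref{wick}), and replace both increments by their linear parts from (\ref{linear}). The resulting tensor has norm at most $C(\tr\bar\Gamma^2)^{1/2}$, because $A(x)\mapsto G(\cdot,x)$ is an isometry. By Cauchy--Schwarz, the replacement changes the tensor by at most $Ck^{-1}\sum_i\{q(V_i)^{1/2}+\sqrt\rho\}$ in norm. In view of (\ref{qbar}), this part has variance at most $C(k^{-1/2}+\rho)$. Combining this with (\ref{qbar}), (\ref{bias}) and (\ref{noise}) proves the proposition.
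\end{proof}

\begin{proof}[Proof of Proposition \ref{cells}]
Apply Corollary \ref{transfer} to $S\cup\{o\}$ with radius $\rho/2$. Under (i), for each fixed $N$,
\begin{equation}\label{nudiv}
\inf_{|S|\le N}\int_{B(\rho)}d(x,S)\dd\nu(x)\longrightarrow\infty.
\end{equation}

We construct the sets successively. Given $V_1,\dots,V_{j-1}$, the operator $\Gamma=\sum_{i<j}\Gamma_{V_i}$ has trace at most $k$. It has at most $4k^2$ orthonormal eigenfunctions with eigenvalue above $1/(4k)$. Let $e$ be one of them, and let $p=16k^4$. Since $e'=0$ almost everywhere on each level set, the image of $(e')^2\dd x$ under $e$ is a probability measure without atoms. Split $\mathbb R$ into $p$ intervals of equal mass. If $e(x)$ and $e(y)$ lie in the same interval, then (\ref{holder}), applied to $e$ truncated to that interval, gives $[e(x)-e(y)]^2\le d(x,y)/p$.

Doing this for all these eigenfunctions partitions $B(\rho)$ into at most $N=p^{4k^2}$ Borel sets. Each of them with $\nu(V)>0$ satisfies
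\[
\tr(\Gamma\Gamma_V)\le\frac1{4k}+k\,\frac{4k^2}p=\frac1{2k}.
\]
It also contains a point $y$ with $\int_Vd(x,y)\dd\nu(x)\le m(V)$. By (\ref{nudiv}), the largest of the values $m(V)$ tends to infinity. Choose the corresponding set. For fixed $n$, both $m(V)$ and $\tr(\Gamma\Gamma_V)$ are continuous under approximation of $V$ in $\nu$-measure. So there is a finite union of segments $V_j\subset B(\rho)$ with $m(V_j)\ge m(V)/2$ and $\tr(\Gamma\Gamma_{V_j})\le1/k$. Since all the operators are positive, $V_j$ has the required properties.
\end{proof}

\section{Proof of Proposition \ref{lower}}\label{app:lower}

Write $B=B(\rho)$. Constants depend only on $\rho,M_0,F$ and $\Lambda$. Take a nearly optimal set in (\ref{M}) and move each of its points to a nearest point of $B$. This at most doubles the integral, and gives a set $S\subset B$ with
\begin{equation}\label{Sbound}
|S|+\int_Bd(x,S)\dd x\le C.
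\end{equation}
Let $K_0$ be the covariance for $\theta=(1,1)$, and let $H$ be its reproducing kernel Hilbert space. We shall construct $\theta_\delta$, with covariance $K_\delta$, so that
\begin{equation}\label{goal}
\|K_\delta-K_0\|_{H\otimes H}\le C\delta.
\end{equation}

This suffices. On any finite set of sites, the eigenvalues $t_i$ of $K_0^{-1/2}(K_\delta-K_0)K_0^{-1/2}$ then satisfy $\sum t_i^2\le C^2\delta^2$. For small $\delta$, the Kullback--Leibler divergence is $\frac12\sum[t_i-\log(1+t_i)]\le\frac12\sum t_i^2$. Pinsker's inequality bounds the total variation distance on each finite set, and hence on the space of continuous paths.

\subsection{Cutoff functions}

We use a covering argument familiar from the theory of resistance forms \citep{Kigami}. Let $Z$ be a maximal $\rho/4$-separated subset of $\{r=\rho/2\}$, possibly empty. The open balls of radius $\rho/8$ centered in $Z$ are disjoint and lie in $B$. Each one that misses $S$ contains a path of length $\rho/16$ at distance at least $\rho/16$ from $S$. By (\ref{Sbound}), $|Z|\le C$.

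The function $g=\sum_{y\in Z}G(\cdot,y)$ has bounded energy, vanishes at $o$, and is at least $3\rho/8$ on $\{r=\rho/2\}$. Define $\psi=(1-4g/\rho)_+$ on $B(\rho/2)$ and $\psi=0$ elsewhere. Then $0\le\psi\le1$, $\psi(o)=1$ and $\En(\psi)\le C$. Put
\[
\chi_j=\min\{1,(4\psi-4+j)_+\},\qquad j=1,2,3,4.
\]
These functions have bounded energy and vanish outside $B$. Moreover, $\chi_1(o)=1$, and $\chi_{j+1}=1$ wherever $\chi_j>0$.

\subsection{Estimates for the electrical kernels}

\begin{lem}\label{kernels}
Each of the following integrals is at most $C$:
\[
\iint_{\LL\times\LL}[\psi(x)-\psi(y)]^2P(x,y)^2,\qquad\iint_{B\times\LL}J(x,y)^2J(y,x)^2,\qquad\iint_{B\times B}d(x,y)^2P(x,y)^2.
\]
\end{lem}

\begin{proof}
The first integral is the squared Hilbert--Schmidt norm of $\psi P-P\psi$, which equals $2\|P\psi(I-P)\|_{\rm HS}^2$. Let $(e_i)$ be an orthonormal basis of $H^1_o$. Since $P$ annihilates $(\psi e_i)'$, this is
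\[
2\sum_i\|P(\psi e_i')\|^2=2\sum_i\|P(\psi'e_i)\|^2\le2\int r\,(\psi')^2\le2\rho\,\En(\psi).
\]

For the second, compare $J(y,x)$ with $J(y,s)$, where $s\in S$ is nearest to $x$. Using $|J|\le1$, (\ref{holder}) and (\ref{current}), the integral is at most
\[
2\int_Bd(x,S)\dd x+2\sum_{s\in S}\int_\LL J(y,s)^2\int_BJ(x,y)^2\dd x\dd y\le2\int_Bd(x,S)\dd x+2|S|\rho^2.
\]

For the third, fix $x$ interior to an edge and put $g_x(y)=r(x)-G(x,y)$. Since $g_x(x)=0$, the function $g_x^2J(x,\cdot)$ has no jump and belongs to $H^1$. Its derivative is orthogonal to $P(x,\cdot)$, which means that
\[
\int g_x^2P(x,y)^2\dd y=-2\int g_xP(x,y)J(x,y)J(y,x)\dd y.
\]
By Cauchy--Schwarz, the left side is at most $4\int J(x,y)^2J(y,x)^2\dd y$. As $d(x,y)=g_x(y)+g_y(x)$, the third integral is at most $16$ times the second.
\end{proof}

\subsection{A criterion for membership in $H$}

By (\ref{mixture}), $K_0=\int k_\lambda\dd\mu_0$, where $\mathrm d\mu_0=e^{-z}\dd\mu$. All polynomials in $z$ and $\lambda$ are $\mu_0$-integrable. Let $E$ be a separable Hilbert space, and view $H\otimes E$ as a space of $E$-valued functions. We use two inequalities:
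\begin{gather}
\Big\|\int\varphi_\omega\dd\mu_0\Big\|_{H\otimes E}^2\le\int\|\varphi_\omega\|_{H_\lambda\otimes E}^2\dd\mu_0,\label{T1}\\
\big\|e^{-\lambda d(x,\cdot)}p\big\|_{H_\lambda\otimes E}^2\le|p(x)|^2+\frac{\En(p)}{2\lambda},\qquad x\in\LL.\label{T2}
\end{gather}
The first is the rule for sums of reproducing kernels \citep{Aronszajn}. For the second, let $G_x$ be the kernel $G$ rooted at $x$. Then $k_\lambda(y,y')=e^{-\lambda d(x,y)}e^{2\lambda G_x(y,y')}e^{-\lambda d(x,y')}$, and $e^{2\lambda G_x}-1-2\lambda G_x$ is positive semidefinite. The right side of (\ref{T2}) is the squared norm of $p$ for the kernel $1+2\lambda G_x$.

For an $E$-valued function $g$, put
\[
\|g\|_*=\sup_B|g|+\sup_{x\ne y\in B}\frac{|g(x)-g(y)|}{\sqrt{d(x,y)}}.
\]

\begin{lem}\label{embed}
Let $f:\LL\to E$ be continuous, absolutely continuous on the edges, and zero wherever $\chi_3=0$. If $f'=v+ug$ on $B$, then
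\[
\|f\|_{H\otimes E}\le C\big(\|f\|_*+\|g\|_*+\|v\|_{L^2(B;E)}\big).
\]
\end{lem}

\begin{proof}
Assume that the sum on the right is one. For $\lambda_1\in[1,2]$ and $\lambda_2\in[3,4]$, let $\tilde g=e^{\lambda_2r}(g+\lambda_1f)/(\lambda_1-\lambda_2)$, so that $\|\tilde g\|_*\le C$. Let $p$ be the harmonic extension of $\tilde g|_S$ to $\LL$. It is bounded by $C$, and
\[
\En(p)=\sum_{\{s,t\}\subset S}c_{st}|\tilde g(s)-\tilde g(t)|^2\le C,
\]
because the conductances of the network reduced to $S$ satisfy $c_{st}\le1/d(s,t)$. By (\ref{holder}), $|\tilde g-p|^2\le Cd(\cdot,S)$ on $B$. Hence $\int_B|\tilde g-p|^2\le C$ by (\ref{Sbound}).

The function $q=e^{\lambda_1r}f-e^{(\lambda_1-\lambda_2)r}p$ is bounded by $C$ on $B$, and
\[
q'=e^{\lambda_1r}v+e^{(\lambda_1-\lambda_2)r}\big[(\lambda_1-\lambda_2)u(\tilde g-p)-p'\big]
\]
has norm at most $C$ in $L^2(B;E)$. Thus $\chi_4q$ and $\chi_4p$ have bounded energy, and
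\[
f=e^{-\lambda_1r}\chi_4q+e^{-\lambda_2r}\chi_4p.
\]
By (\ref{T2}), the two summands have norm at most $C$ in $H_{\lambda_1}\otimes E$ and $H_{\lambda_2}\otimes E$, respectively. The sets $\{1\le\lambda\le2\}$ and $\{3\le\lambda\le4\}$ have positive $\mu_0$-measure. Average the decomposition over their product and apply (\ref{T1}).
\end{proof}

Write $[q]=\sup|q|+\En(q)^{1/2}$. Suppose that $q$ vanishes wherever $\chi_3=0$, and let $\varphi\in H_\lambda$. Then $(q\varphi)'=q'\varphi+q(\varphi'+\lambda u\varphi)-u\lambda q\varphi$. Lemmas \ref{expo} and \ref{embed} give
\begin{equation}\label{mult}
\|q\varphi\|_H\le C(1+\lambda)^2[q]\,\|\varphi\|_{H_\lambda}.
\end{equation}

\subsection{The perturbation}

Take $a=1+\delta\chi_1$ and $b=a^{3/2}$. Then $\theta_\delta\in\Theta(\LL)$ for small $\delta$. Define $h_z=a^{3/4}e^{-z\delta\chi_1/2}-1$. This function vanishes wherever $\chi_1=0$, and
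\[
|h_z|\le C\delta(1+z),\qquad|h_z(x)-h_z(y)|\le C\delta(1+z)|\psi(x)-\psi(y)|.
\]
By (\ref{mixture}), $K_\delta(x,y)-K_0(x,y)=D(x,y)+D(y,x)$, where $D=\int\eta_zk_\lambda\dd\mu_0$ and
\[
\eta_z(x,y)=h_z(x)+\tfrac12\big[h_z(x)h_z(y)+\chi_2(x)h_z(y)-h_z(x)\chi_2(y)\big].
\]
Note that $\eta_z(x,\cdot)=0$ if $\chi_2(x)=0$. For $j=1,2$, put $D_j=\int\lambda^j\eta_zk_\lambda\dd\mu_0$. We have $\int\lambda f_z(x)^2\dd\mu=\sigma(x)^2/2$, and the two models have the same $\sigma$. Therefore $D_1(x,x)=0$, and consequently
\begin{equation}\label{vanish}
|D_1(x,y)|\le C\delta\big(|\psi(x)-\psi(y)|+d(x,y)\big).
\end{equation}

We apply Lemma \ref{embed}, with $E=H$, to $x\mapsto D(x,\cdot)$. Its derivative is
\[
\partial_xD=-u(x)D_1+\int(\partial_x\eta_z)k_\lambda\dd\mu_0+2JD_1.
\]
Each term of $\eta_z$ is a function of $x$ times one of $1$, $h_z(y)$ and $\chi_2(y)$. Use (\ref{T1}) in the first case and (\ref{mult}) in the other two. Since $\|k_\lambda(x,\cdot)\|_{H_\lambda}=1$ and $\|k_\lambda(x,\cdot)-k_\lambda(x',\cdot)\|_{H_\lambda}^2\le2\lambda d(x,x')$, we get, for these $H$-valued functions of $x$,
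\[
\|D\|_*+\|D_1\|_*\le C\delta,\qquad\Big\|\int\partial_x\eta_z(x,\cdot)\,k_\lambda(x,\cdot)\dd\mu_0\Big\|_H\le C\delta|\psi'(x)|.
\]
It remains to prove that
\begin{equation}\label{last}
\int_B\|J(x,\cdot)D_1(x,\cdot)\|_H^2\dd x\le C\delta^2.
\end{equation}
Indeed, the derivative is then Bochner integrable, so $x\mapsto D(x,\cdot)$ is absolutely continuous, and Lemma \ref{embed} gives (\ref{goal}). We split the function in (\ref{last}) using $1-\chi_3(y)$ and $\chi_3(y)$.

\emph{The far part.} If $\chi_3(y)<1$, then $\eta_z(x,y)=h_z(x)$. So only points with $\chi_1(x)>0$ contribute, and for these $\chi_3(x)=1$. The function $p_x=(1-\chi_3)J(x,\cdot)$ then lies in $H^1$ and vanishes at $x$. By (\ref{T1}) and (\ref{T2}),
\[
\|(1-\chi_3)J(x,\cdot)D_1(x,\cdot)\|_H^2=\Big\|\int\lambda h_z(x)e^{-\lambda d(x,\cdot)}p_x\dd\mu_0\Big\|_H^2\le C\delta^2\En(p_x).
\]
We have $|p_x'(y)|\le4|\psi'(y)J(x,y)|+4|\psi(x)-\psi(y)||P(x,y)|$. By (\ref{current}) and Lemma \ref{kernels}, the integral of $\En(p_x)$ over these $x$ is at most $C$.

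\emph{The near part.} Apply Lemma \ref{embed} once more, now with $E=L^2(B)$, to
\[
f(y)=\chi_3(y)J(\cdot,y)D_1(\cdot,y).
\]
Since $D_1(x,x)=0$, the jump of $J(x,\cdot)$ disappears. Thus $f'=v+ug$, where $g(y)=-\chi_3(y)J(\cdot,y)D_2(\cdot,y)$ and
\[
v(y)(x)=\chi_3'(y)JD_1+\chi_3(y)\Big\{-PD_1+J\int\lambda(\partial_y\eta_z)k_\lambda\dd\mu_0+2J(x,y)J(y,x)D_2\Big\}.
\]
Kernels without arguments are evaluated at $(x,y)$.

Uniformly in $x$, the scalar functions $D_1(x,\cdot)$ and $D_2(x,\cdot)$ have $\|\cdot\|_*$-norm at most $C\delta$. By (\ref{holder}) and (\ref{current}), the $E$-valued function $y\mapsto J(\cdot,y)$ has $\|\cdot\|_*$-norm at most $2$. Hence $\|f\|_*+\|g\|_*\le C\delta$. By (\ref{vanish}),
\[
|v(y)(x)|\le C\delta\Big\{|\psi'(y)J(x,y)|+\big(|\psi(x)-\psi(y)|+d(x,y)\big)|P(x,y)|+|J(x,y)J(y,x)|\Big\}.
\]
By (\ref{current}) and Lemma \ref{kernels}, this has norm at most $C\delta$ in $L^2(B\times B)$. Lemma \ref{embed} now gives
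\[
\int_B\|\chi_3J(x,\cdot)D_1(x,\cdot)\|_H^2\dd x=\|f\|_{H\otimes L^2(B)}^2\le C\delta^2.
\]
This proves (\ref{last}) and the proposition. \qed

\section{Proofs of Theorem \ref{main} and Corollary \ref{allsites}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (i). For each $k$, Proposition \ref{cells} with $\rho=1/k$ provides sets with $\min_im(V_i)\ge k$ for all large $n$. Let $k=k_n$ tend to infinity slowly enough for this to hold. By Proposition \ref{risk}, $\hat\beta-\beta\to0$ in mean square, uniformly over $\Theta(\LL_n)$. The value $\sigma(o_n)$ is determined by the data, and both $\beta$ and $\sigma(o_n)$ lie in fixed compact subsets of $(0,\infty)$. So (\ref{invert}) gives (ii), which implies (iii).

If (i) fails, then $M_n(\rho)$ is bounded along a subsequence for some $\rho$. By monotonicity we may take $\rho\le1$. Proposition \ref{lower}, with a small fixed $\delta$, gives two laws at total variation distance at most $1/2$ for each $n$ in this subsequence. Their values of $a(o_n)$, $b(o_n)$ and $\var[X(o_n)]$ differ by $\delta$, $(1+\delta)^{3/2}-1$ and $F_0\delta$, respectively. If any of these quantities were estimable, the two laws could be distinguished with error probabilities tending to zero. Hence (iii) fails.
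\end{proof}

\begin{proof}[Proof of Corollary \ref{allsites}]
Necessity follows from Theorem \ref{main} and $M(\rho)\le1+\rho\operatorname{length}(B(\rho))$, on choosing sites whose balls have nearly minimal length.

For sufficiency, let $\rho$ be smaller than half of every diameter, fix $k$, and put $\varepsilon=\rho/(2k)$. By connectedness there are points $x_0,\dots,x_k$ with $r(x_j)=j\varepsilon$, and they are $\varepsilon$-separated. If $|S|\le k$, then some $x_j$ is at distance at least $\varepsilon/2$ from $S$. The ball of radius $\varepsilon/4$ around it lies in $B(\rho)$ and stays at distance at least $\varepsilon/4$ from $S$. Thus
\[
M_n(\rho)\ge\min\Big\{k,\ \frac\varepsilon4\inf_x\operatorname{length}\{y:d(x,y)\le\varepsilon/4\}\Big\}.
\]
Letting $n\to\infty$ and then $k\to\infty$ gives (i).
\end{proof}

\end{document}
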